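# THE SHARP SPARSITY THRESHOLD FOR A FIXED NUMBER OF MEASUREMENT VECTORS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the noiseless Multiple Measurement Vector (MMV) problem, a representation with fewer than $(1+1/M)/2$ nonzero rows is unique and easy to compute, where $M$ is the mutual coherence. This bound ignores the number $L$ of measurement vectors. We determine how much $L$ vectors raise it when the nonzero rows are in general position and the atoms in use are linearly independent.

The threshold is $\kappa_L\nu/2$. Here $\nu\ge 1+1/M$ is computed from the dictionary by linear programming, and $\kappa_1=1$, $\kappa_2=3/2$, $\kappa_L\sim\sqrt L$. Below the threshold, the representation is a sparsest one, and it is unique up to exchanges of atoms within its span. For fixed $L$ and $\varepsilon>0$, a pursuit algorithm finds a sparsest representation in polynomial time up to $1-\varepsilon$ times the threshold, although its dependence on $L$ and $\varepsilon$ is impractical. The constant $\kappa_L$ is optimal for every $L$. With $1+1/M$ in place of $\nu$, it is optimal for $L=2,3,7,23$ and asymptotically in $L$.

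## 1. INTRODUCTION

Given a dictionary $A\in\mathbb R^{m\times n}$ with $n>m$ and measurements $B\in\mathbb R^{m\times L}$, the MMV problem asks for a solution of

$$AX=B$$

whose number $k$ of nonzero rows is as small as possible. The columns $a_j$ of $A$ are called atoms. The case $L=1$ is the Single Measurement Vector (SMV) problem.

For SMV, the bound $k<(1+1/M)/2$ guarantees both uniqueness and efficient recovery [3]. Chen and Huo [1] obtained the same bound for MMV, for $\ell_1$ minimization and for a modified Orthogonal Matching Pursuit (OMP); see also [4]. They observed that these guarantees are conservative, and none of them improves with $L$.

Later work explains part of the benefit of several vectors. Uniqueness holds when $k<(\mathrm{Spark}(A)-1+\operatorname{rank}B)/2$ [2], where the Spark is the least number of linearly dependent atoms. In terms of coherence this gain is only additive, and rank alone can give no more [5]. Mixed-norm minimization and simultaneous OMP do not profit from rank in the worst case [5]. MUSIC handles the case $\operatorname{rank}B=k$ [6]. Its extensions to smaller rank [7, 8] are guaranteed under restricted isometry conditions, which coherence cannot certify beyond $k=1+1/M$. Larger gains are known for random coefficients [9]. To our knowledge, for fixed $L$ and small $M$, no published worst-case guarantee improves on $1/(2M)$ by a constant factor.

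We find the exact factor under the usual nondegeneracy assumption [7, 8] that any $L$ nonzero rows are linearly independent. The atoms in use must also be independent, as they are in every sparsest solution. The magnitudes of the coefficients and the conditioning of $X$ are arbitrary. In terms of coherence, the threshold is $1+1/M$ times the following number, and each entry is optimal.

| $L$ | 1 | 2 | 3 | 7 | 23 | $L\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_L/2$ | $1/2$ | $3/4$ | $3/(1+\sqrt5)$ | $7/5$ | $69/28$ | $(1+o(1))\sqrt L/2$ |

Our main result is that, for fixed $L$, polynomial-time recovery reaches any fixed fraction of this threshold. Thus the agreement between uniqueness and tractability found in [1] persists at the true threshold.

The obstacle is that, at these sparsities, the atom most correlated with the residual can be wrong. We therefore let the pursuit *veto* an atom and use it afterwards as a reference for how large a wrong correlation can be. The key fact is that the number of vetoes needed is bounded independently of the dictionary and of the sparsity.

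Section 2 establishes the threshold and its sharpness. Section 3 gives the deterministic algorithm. Section 4 gives a randomized version whose polynomial degree, under a Spark condition, does not depend on $L$ or $\varepsilon$.

## 2. $\ell_0$ NORM SOLUTIONS

### 2.1. Formulation

The support of $X$ is the set of indices of its nonzero rows. We consider

$$(\mathbf{P0}):\qquad \min\ |\mathrm{Support}(X)|\quad\text{s.t.}\quad AX=B .$$

For an index set $T$, let $A_T$ and $X_T$ denote the corresponding columns of $A$ and rows of $X$. Angle brackets denote the span of columns. Atoms are nonzero. Whenever $M=\max_{i\ne j}|a_i^\top a_j|$ is mentioned, they have unit norm.

**Definition 2.1** *A solution $X$ of $AX=B$, with support $S$ and $k=|S|\ge L$, is* regular *if any $L$ rows of $X_S$ are linearly independent and the columns of $A_S$ are linearly independent.*

The second requirement holds for every solution of **(P0)**, since a dependence among the atoms can be used to cancel a row.

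**Definition 2.2** *The null space constant of $A$ is*

$$\nu=\nu(A)=\min\{\|h\|_1/\|h\|_\infty:\ Ah=0,\ h\ne0\}.$$

This quantity is classical [3, 10]. If the atoms are normalized and $Ah=0$, then $|h_i|\le M(\|h\|_1-|h_i|)$ for every $i$. Hence

$$\nu\ge 1+1/M .$$

**Definition 2.3** *Let $\kappa_L$ be the largest number such that, for every $s$, every $L$-dimensional subspace of $\mathbb R^s$ contains a vector $x\ne0$ with*

$$\|x\|_\infty\ge \frac{\kappa_L}{s}\,\|x\|_1. \tag{1}$$

Bukh and Cox [11] studied this type of constant in order to bound the coherence of $d+L$ vectors in $\mathbb R^d$. The next estimate is theirs.

**Lemma 2.4** *We have $\sqrt L\le\gamma_L\le\kappa_L\le L$, where*

$$\gamma_L=\frac{L(L+1)}{2+(L-1)\sqrt{L+2}} .$$

*Proof.* The case $L=1$ is trivial. For $L\ge2$, every orthogonal projection $P$ of rank $L$ on $\mathbb R^s$ satisfies $\sum_{i,j}|P_{ij}|\le sL/\gamma_L$; see [11] and [12, Theorem 2.1]. Since $\sum_iP_{ii}=L$, some nonzero column $x$ of $P$ has $\|x\|_\infty\ge\gamma_L\|x\|_1/s$. This gives $\gamma_L\le\kappa_L$.

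Taking $s=L$ gives $\kappa_L\le L$. Finally, $L/\gamma_L$ is the mean of $\sqrt1$ and $\sqrt{L+2}$ with weights $2$ and $L-1$. By concavity it is at most $\sqrt L$. ∎

### 2.2. Uniqueness below the Threshold

Applying (1) to a subspace of $\ker A$ shows that

$$|R|<\kappa_L\nu\quad\Longrightarrow\quad\dim\ker A_R<L. \tag{2}$$

We also need the observation behind subspace-augmented MUSIC [7].

**Lemma 2.5** *If $X$ is regular and $|S\setminus T|\le L$, then $\langle B,A_T\rangle=\langle A_{S\cup T}\rangle$.*

*Proof.* We may assume $S\not\subset T$. The rows of $X_{S\setminus T}$ are independent, so this matrix has a right inverse $Q$. Then $A_{S\setminus T}=BQ-A_{S\cap T}X_{S\cap T}Q$, which gives one inclusion. The other is clear. ∎

**Theorem 2.6** *Let $X$ be a regular solution with*

$$k<\kappa_L\nu/2 .$$

*Then $X$ solves* **(P0)**, *and the atoms used by any solution of* **(P0)** *span $\langle A_S\rangle$. The solution is unique if and only if no atom outside $S$ lies in $\langle A_S\rangle$.*

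*Proof.* Let $AX'=B$, where $X'$ has support $S'$ and $|S'|\le k$. By (2) with $R=S\cup S'$, the matrix $X-X'$ has rank less than $L$. Its rows on $S\setminus S'$ are rows of $X$, so $|S\setminus S'|<L$. Lemma 2.5 gives

$$\langle A_{S'}\rangle=\langle B,A_{S'}\rangle\supset\langle A_S\rangle .$$

The last space has dimension $k$. Hence $|S'|=k$ and the two spans are equal.

If this span contains no further atom, then $S'=S$ and $X'=X$. If it contains one, exchanging it for a suitable atom of $S$ gives a second solution. ∎

### 2.3. Sharpness of the Threshold

Every SMV problem can be embedded in an MMV problem whose ratio $k/\nu$ is larger by essentially at most the factor $\kappa_L$. Statements about running time refer to rational data.

**Theorem 2.7** *Fix $L$ and $\varepsilon>0$. Let $A_0x=b\ne0$ be a consistent over-complete system whose sparsest solutions have $k_0$ nonzero entries. In polynomial time one can construct an MMV problem $(A,B)$ with $L$ measurement vectors whose sparsest solutions correspond one-to-one to those of $A_0x=b$. They are regular, and their sparsity $k$ satisfies*

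$$\frac{k}{\nu(A)}\le(1+\varepsilon)\,\kappa_L\,\frac{k_0}{\nu(A_0)} .$$

*Proof.* Let $A_0$ have columns $a^0_1,\dots,a^0_{n_0}$, and take $\beta>1$ with $\beta^3\le1+\varepsilon$. By Definition 2.3 there is a rational $s\times L$ matrix $U$ of rank $L$ with

$$s\|Uv\|_\infty\le\beta\kappa_L\|Uv\|_1\quad\text{for all }v .$$

Repeating all rows equally often preserves this inequality, so we may assume $s>Ln_0$.

Choose perturbations $U_1,\dots,U_{n_0}$ of $U$ so small that $\|Uv\|_1\le\beta\|U_jv\|_1$ and $\|U_jv\|_\infty\le\beta\|Uv\|_\infty$ for all $v$. Arrange that any $L$ of their $sn_0$ rows are independent. This can be done one row at a time, avoiding polynomially many hyperplanes. Let $A$ be a matrix of full row rank with kernel

$$\Big\{(U_jh_j)_{j\le n_0}:\ h_j\in\mathbb R^L,\ \sum_ja^0_jh_j^\top=0\Big\}.$$

For such a kernel vector and each row $u$ of $U$, the vector $(uh_j)_j$ lies in $\ker A_0$. Summing over the rows gives $\sum_j\|Uh_j\|_1\ge\nu(A_0)\|Uh_i\|_1$ for every $i$. Therefore

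$$\nu(A)\ge\frac{s\,\nu(A_0)}{\beta^3\kappa_L}. \tag{3}$$

For a solution $x$ of $A_0x=b$, let $X(x)$ be the matrix with blocks $x_jU_j$. Put $B=AX(x)$, which does not depend on the choice of $x$. The solutions of $AX=B$ have blocks $U_jH_j$, where the $H_j$ are $L\times L$ matrices. Read across $j$, each diagonal entry of $H_j$ solves $A_0x=b$, and each off-diagonal entry solves $A_0x=0$.

A nonzero block has at least $s-L+1$ nonzero rows, and $(k_0+1)(s-L+1)>sk_0$. Hence a sparsest $X$ has at most $k_0$ nonzero blocks. They carry a sparsest solution $x$ of $A_0x=b$. The atoms of $x$ are independent, which forces $H_j=x_jI$. So the sparsest solutions are exactly the matrices $X(x)$ with $x$ sparsest. They are regular and have $k=sk_0$, and (3) gives the bound. ∎

**Corollary 2.8** *For every $L$ and $\varepsilon>0$, there are normalized dictionaries with arbitrarily large $\nu$, and measurements $B$, for which two regular sparsest solutions have disjoint supports, different spans, and $k\le(1+\varepsilon)\kappa_L\nu/2$.*

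*Proof.* Apply the construction, with $\varepsilon/2$ and large $s$, to $A_0=(1\ \ 1)$ and $b=1$. Here $k_0=1$ and $\nu(A_0)=2$. The two spans differ because $A$ has rank $2s-L>s$.

To normalize, take $A$ with orthonormal rows. Then

$$1-\|a_i\|_2^2=\max_{0\ne h\in\ker A}\frac{h_i^2}{\|h\|_2^2}\le\max_{j,\,v\ne0}\frac{s\|U_jv\|_\infty^2}{\|U_jv\|_1^2}\le\frac{\beta^6\kappa_L^2}{s}.$$

Thus normalizing the atoms changes $\nu$ by a factor that tends to $1$ as $s\to\infty$. ∎

Theorem 2.7 also preserves uniqueness. A polynomial-time algorithm that exceeded $\kappa_L\nu/2$ by a constant factor on uniquely solvable regular instances would therefore exceed $\nu/2$ by a constant factor on uniquely solvable SMV instances.

For sharpness in terms of $M$, we use the construction of [11] and frames of Steiner type [13].

**Theorem 2.9** *Let $g=\gamma_L$ with $L\in\{2,3,7,23\}$, or let $g=p+1$, where $p\equiv3\pmod4$ is a prime with $p^2\ge L$. For every $\varepsilon>0$, there are dictionaries with arbitrarily small $M$, and measurements $B$, having two regular solutions with different spans and the same sparsity*

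$$k\le(1+\varepsilon)\,g\,(1+1/M)/2 .$$

*Consequently $\kappa_L=\gamma_L$ for $L=2,3,7,23$, and $\kappa_L=(1+o(1))\sqrt L$.*

*Proof.* Let $\Gamma$ be the Gram matrix of a unit-norm tight frame of $s$ vectors in $\mathbb R^{L'}$, where $s>L'\ge L$, with coherence at most $\varphi$. The matrix $\Sigma=I+(\Gamma-I)/\varphi$ has unit diagonal and entries in $[-1,1]$. Its largest eigenvalue is

$$\Lambda=1+(s/L'-1)/\varphi,$$

with multiplicity $L'$. Let $t$ be large and even, let $N=t\Lambda$, and let $\mathbf 1$ be the $t\times t$ matrix of ones. Then

$$(NI-\Sigma\otimes\mathbf 1)/(N-1)$$

is the Gram matrix of $ts$ unit vectors spanning $\mathbb R^{ts-L'}$, with $1+1/M=N$.

After an arbitrarily small perturbation, any $ts-L'$ of these atoms are independent. Equivalently, any $L'$ rows of a basis matrix of the kernel are independent. A generic $L$-dimensional subspace of the kernel then has a basis matrix $H$ in which any $L$ rows are independent. Write $H=X-X'$, where $X$ and $X'$ are supported on the two halves of the atoms. These are regular solutions of the same system, with different spans and $k=(s/\Lambda)N/2$. It remains to find frames with $s/\Lambda\le g$.

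For $L'=L\in\{2,3,7,23\}$, there are equiangular tight frames with $s=L(L+1)/2$ and $\varphi=1/\sqrt{L+2}$ [12]. They give $s/\Lambda=\gamma_L$.

For $L'=p^2$, index the coordinates by $\mathbb F_p^2$. Delete one row of a Paley Hadamard matrix of order $p+1$ and divide by $\sqrt p$. Place the $p+1$ resulting columns on each of the $p^2+p$ affine lines. This is a unit-norm tight frame with $s=p(p+1)^2$ and $\varphi=1/p$. Hence $\Lambda=p^2+p+2$ and $s/\Lambda<p+1$.

Theorem 2.6 now forces $\kappa_L\le g$. The last assertions follow from Lemma 2.4 and the prime number theorem in arithmetic progressions. ∎

## 3. LINEAR PROGRAMMING SOLUTIONS

### 3.1. Model

By linear programming duality,

$$\min_y\|e_i-A^\top y\|_\infty=\max\{h_i:\ Ah=0,\ \|h\|_1\le1\}\le1/\nu .$$

Let the minimizers be the columns of a sensing dictionary $Y$, as in [10, 14]. Then $E=I-Y^\top A$ satisfies

$$|E_{ij}|\le1/\nu,\qquad\text{and hence}\qquad\|Ex\|_\infty\le\|x\|_1/\nu. \tag{4}$$

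For a set $T$ of selected atoms, the space of residual correlations is

$$\mathcal C(T)=\{c=Y^\top b:\ b\in\langle B,A_T\rangle,\ c_T=0\}.$$

It is computable from the data. If $B=AX$, its elements are the vectors

$$c=x-Ex,\qquad x=Xv+y,\qquad \mathrm{Support}(y)\subset T, \tag{5}$$

that vanish on $T$.

Fix a rational $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/2$. The algorithm keeps a set $T$ of accepted atoms and a set $J$ of vetoed atoms.

**Pursuit with Vetoes**

1. Initialization: $T=J=\emptyset$.

2. At each iteration:

   (a) *Record.* Choose a maximal independent set among the atoms lying in $\langle B,A_T\rangle$. If a solution of $AX=B$ is supported on this set, record it.

   (b) *Propose.* Find the least $i$ for which there is a witness $c\in\mathcal C(T)$ with
   $$c_i=1,\qquad\|c\|_\infty\le1,\qquad|c_j|\le1-\eta\quad(j\in J).$$
   If there is none, stop.

   (c) *Decide.* Either accept $i$ into $T$ or veto it into $J$.

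Step (b) consists of at most $n$ linear programs. A proposed atom never belongs to $T\cup J$, so a run has at most $n$ proposals. With $L=1$, $Y=A$ and no vetoes, the selection rule is that of OMP.

It remains to specify step (c). Put

$$q=\Big\lceil(1+4L/\eta)\,(5/\eta)^{L+16L^4/\eta^2}\Big\rceil .$$

The deterministic algorithm tries every run with at most $q$ vetoes and returns the sparsest recorded solution. This is a limited discrepancy search [15], and there are at most $(n+1)^q$ such runs.

### 3.2. Equivalence with $\ell_0$ Minimization

**Theorem 3.1** *Fix $L$ and $\varepsilon\in(0,1)$. Suppose that $AX=B$ has a regular solution $X$ with*

$$k\le(1-\varepsilon)\,\kappa_L\nu/2. \tag{6}$$

*Then the deterministic algorithm solves* **(P0)** *in polynomial time. Its output is $X$ if no atom outside $S$ lies in $\langle A_S\rangle$. In particular, these conclusions hold for every regular solution with $k\le(1-\varepsilon)\gamma_L(1+1/M)/2$.*

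The proof uses two lemmas. The first says that the pursuit does not stop early.

**Lemma 3.2** *Let $X$ be regular. Suppose that $J\cap S=\emptyset$, $|S\setminus T|\ge L$ and $|S\cup T|\le(1-\eta)\kappa_L\nu/2$. Then step (b) makes a proposal.*

*Proof.* Since $X_{S\setminus T}$ has rank $L$, the vectors $x$ in (5) form a space of dimension $L+|T|$. The conditions $c_T=0$ leave a subspace of dimension at least $L$, supported on $S\cup T$. By (1), it contains a vector with

$$\|x\|_1=\nu,\qquad\|x\|_\infty\ge\frac2{1-\eta}.$$

By (4), the vector $c=x-Ex$ has $\|c\|_\infty\ge(1+\eta)/(1-\eta)$. It also has $|c_j|\le1$ outside $S\cup T$, and in particular on $J$. Dividing $c$ by an entry of largest magnitude gives a witness. ∎

The second lemma bounds the number of vetoes. The witnesses of different vetoes are well separated. We show that, over long stretches of a run, they also stay close to a single space of bounded dimension.

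**Lemma 3.3** *Let $B=AX$, where $X$ has support $S$. Consider an initial part of a run in which no atom of $S$ is vetoed, and at the end of which $|S\cup T|\le L\nu/2$. It contains at most $q$ vetoes.*

*Proof.* Let $R$ be the final value of $S\cup T$. All vetoed atoms lie outside $R$. Every witness has the form (5) with $x$ supported on $R$, and we identify such $x$ with vectors in $\mathbb R^R$.

*Step 1: separating a part of bounded rank.* By (4), the principal submatrix $E_{RR}$ has Frobenius norm at most $L/2$. Let $\delta=\eta/(8L)$. Splitting its singular value decomposition at $\delta$ gives

$$E_{RR}=E_1+E_2,\qquad\operatorname{rank}E_1\le\frac{L^2}{4\delta^2}=\frac{16L^4}{\eta^2},\qquad\|E_2\|_{2\to2}\le\delta .$$

Such splittings are familiar from the approximation of dense matrices [16]. Let $D$ be the range of $(I-E_2)^{-1}E_1$. For a witness $c$, the identity $(I-E_2)x=c_R+E_1x$ gives

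$$x=c_R+d+e,\qquad d\in D,\qquad e=\big((I-E_2)^{-1}-I\big)c_R. \tag{7}$$

Since $\|c\|_\infty\le1$,

$$\|e\|_1\le\sqrt{|R|}\cdot2\delta\,\|c_R\|_2\le2\delta|R|\le\eta\nu/8. \tag{8}$$

*Step 2: dividing the run into epochs.* Let $h=\eta\nu/8$. Two vetoes belong to the same epoch if $\lfloor|T|/h\rfloor$ has the same value when they occur. There are at most $1+4L/\eta$ epochs.

Fix an epoch, and let $T^*$ be the accepted set at its last veto. Let $Z\subset\mathbb R^R$ consist of the vectors that agree on $R\setminus T^*$ with some $Xv$ and on $T^*$ with some $d\in D$. Then

$$\dim Z\le L+16L^4/\eta^2 .$$

Take any veto in this epoch, with accepted set $T$ and witness $c=x-Ex$. We have $T\subset T^*$ and $|T^*\setminus T|<h$. On $R\setminus T^*$, the vector $x$ equals $Xv$ by (5). On $T^*$ we use (7), noting that $c_T=0$ implies $\|c_{T^*}\|_1\le h$. Together with (8), this gives a vector $z\in Z$ with

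$$\|x-z\|_1\le h+\eta\nu/8=\eta\nu/4 .$$

Outside $R$ we have $c=-Ex$. Let $g$ be the restriction of $-Ez$ to the complement of $R$. By (4),

$$|c_j-g_j|\le\eta/4\qquad(j\notin R). \tag{9}$$

All vectors $g$ of the epoch lie in one linear space, of dimension $\ell\le\dim Z$. They satisfy $\|g\|_\infty\le1+\eta/4$.

*Step 3: counting.* Suppose that atom $j$ is vetoed with witness $c$, and let $c'$ be the witness of a later veto in the same epoch. Then $c_j=1$ and $|c'_j|\le1-\eta$. Since $j\notin R$, (9) gives $\|g-g'\|_\infty\ge\eta/2$.

Within the $\ell$-dimensional space, the open $\ell_\infty$ balls of radius $\eta/4$ around the vectors $g$ are therefore disjoint. They lie in the ball of radius $1+\eta/2$. Comparing volumes, the epoch contains at most

$$(2+4/\eta)^\ell\le(5/\eta)^\ell$$

vetoes. Summing over the epochs gives at most $q$. ∎

*Proof of Theorem 3.1.* Consider the run that accepts a proposed atom exactly when it belongs to $S$. Throughout this run, $S\cup T=S$ and $J\cap S=\emptyset$. Since $\kappa_L\le L$, Lemma 3.3 shows that it has at most $q$ vetoes. Hence the algorithm tries it.

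By Lemma 3.2, this run reaches a state with $|S\setminus T|\le L$. There $\langle B,A_T\rangle=\langle A_S\rangle$ by Lemma 2.5, so step (a) records a solution with at most $k$ nonzero rows. Theorem 2.6 gives the conclusions about the output.

Every linear program and linear system is formed directly from $A$, $B$, $Y$ and $\eta$. Each run therefore has polynomial bit complexity. ∎

## 4. RANDOMIZED MATCHING PURSUIT

The degree of the polynomial in Theorem 3.1 grows with $q$, because the search must locate every wrong proposal. This is more than is needed: the slack in (6) allows about $\eta k$ wrong atoms to be accepted. We exploit it by replacing step (c) with a coin toss.

**Modified step (c).** Veto the proposed atom, independently of the past, with probability

$$\theta=\frac{2(q+1)}{2(q+1)+\eta k}.$$

The randomized algorithm performs $\lceil2e^{2(q+1)/\eta}\rceil$ independent runs for each candidate value $k\le n$. It returns the sparsest recorded solution.

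**Theorem 4.1** *Let $X$ be a regular solution satisfying (6). Below, $C(L,\varepsilon)$ depends only on $L$ and $\varepsilon$, and $\mathrm{poly}$ is a polynomial in the input size whose degree is an absolute constant.*

*(1) If $\mathrm{Spark}(A)>(1+\varepsilon/2)k+1$, the randomized algorithm returns $X$ with probability at least $1/2$, in time $C(L,\varepsilon)\cdot\mathrm{poly}$.*

*(2) Without any Spark condition, a variant solves* **(P0)** *with probability at least $1/2$, in time $C(L,\varepsilon)\,n^{2L}\cdot\mathrm{poly}$.*

The Spark condition in (1) is implied by the condition $k<\mathrm{Spark}(A)/2$ of [1].

*Proof.* Consider one run with the correct value of $k$. Draw two independent infinite sequences of coins. Use the first for proposals in $S$ and the second for proposals outside $S$. This does not change the distribution of the run.

The first $k$ coins of the first sequence all say "accept" with probability

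$$(1-\theta)^k=\Big(1+\frac{2(q+1)}{\eta k}\Big)^{-k}\ge e^{-2(q+1)/\eta}.$$

In the second sequence, the number of acceptances before the $(q+1)$st veto has mean $(q+1)(1-\theta)/\theta=\eta k/2$. By Markov's inequality, it is at most $\eta k$ with probability at least $1/2$.

Suppose that both events occur. Then no atom of $S$ is vetoed. Up to and including a $(q+1)$st veto, we have

$$|S\cup T|\le(1+\eta)k\le(1-\eta)\kappa_L\nu/2. \tag{10}$$

By Lemma 3.3, that veto is never reached. So (10) holds throughout the run, and by Lemma 3.2 the run reaches a state with $|S\setminus T|\le L$.

A single run thus reaches such a state with probability at least $\tfrac12e^{-2(q+1)/\eta}$. One of the repeated runs does so with probability at least $1-1/e$.

(1) In that state, $\langle B,A_T\rangle=\langle A_{S\cup T}\rangle$ by Lemma 2.5. By (10) and the Spark condition, any $|S\cup T|+1$ atoms are independent. Hence the atoms in this span are exactly those of $S\cup T$, and step (a) records $X$. By Theorem 2.6, it is the unique solution of **(P0)**.

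(2) Enlarge step (a) as follows. Try every set obtained from $T$ by adding at most $L$ atoms and deleting at most $L$ atoms. Whenever the resulting atoms are independent and support a solution, record it.

In the state above, $\dim\ker A_{S\cup T}<L$ by (2) and (10). Extend $A_S$ to a basis of $\langle A_{S\cup T}\rangle$ using atoms of $T$. This basis omits fewer than $L$ atoms of $T$ and contains at most $L$ others, so it is tried. The solution supported on it is $X$. ∎

## 5. DISCUSSION

The results also apply when only any $r<L$ nonzero rows of $X$ are known to be independent, with $k\ge r$. Multiply $B$ on the right by a random $L\times r$ matrix with entries uniform in $\{1,\dots,2rn^r\}$. By the Schwartz–Zippel lemma, the transformed rows are in general position with probability at least $1/2$. The algorithms then find $k$ atoms spanning $\langle A_S\rangle$, under (6) with $\kappa_r$ in place of $\kappa_L$. These atoms give a sparsest representation of the original $B$.

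The algorithms show that there is no constant-factor computational gap below the uniqueness threshold for fixed $L$. They are not practical as analysed, since $q$ is enormous even for $L=2$. We have not obtained a running time polynomial in $L$ at the sharp threshold, nor removed the slack $\varepsilon$.

Outside $L\in\{1,2,3,7,23\}$, we determine $\kappa_L$ only asymptotically, and we do not know whether the best constant in terms of $M$ equals $\kappa_L$. Finally, all results concern exact data. Stable recovery of $X$ from noisy data needs additional conditioning assumptions, because regularity by itself does not keep $A_S$ away from singularity.
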